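# Uniformly monotone equilibrium problems in nonreflexive Banach spaces: the critical exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a separable nonreflexive Banach space $E$ and a norm-to-weak\* continuous operator $T:E\to E^*$ of quadratic growth such that $\langle Tx-Ty,x-y\rangle\ge\|x-y\|^3$ for all $x,y\in E$, although $\inf_x\|Tx\|>0$. This modulus is exactly critical: if the unit ball of a Banach space carries an operator whose modulus of monotonicity is not $O(t^3)$ at zero, then the space is superreflexive. We also determine the effect of regularity. For $0<\beta\le1$, all $\beta$-Hölder variational inequalities with modulus $\alpha$, on nonempty bounded closed convex subsets of arbitrary Banach spaces, are solvable if and only if $\alpha(t)$ is not $O(t^{\max\{3,2+2\beta\}})$ at zero. For Lipschitz operators the critical exponent is therefore $4$. We apply these results to skew-symmetric trifunction equilibrium problems and give a numerical example.

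## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. A *modulus* is a nondecreasing function $\alpha:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. The notation $\alpha(t)=O(t^p)$ always refers to $t\to0^+$.

**Definition 1.1.** An operator $T:C\to E^*$ is called

(i) *$\alpha$-monotone*, if $\langle Tx-Ty,x-y\rangle\ge\alpha(\|x-y\|)$ for all $x,y\in C$;

(ii) *hemicontinuous*, if its restriction to each segment is weak\* continuous;

(iii) *$\beta$-Hölder*, if $\|Tx-Ty\|\le L\|x-y\|^\beta$ for some $L$ and all $x,y\in C$.

The standard example of (i) is the duality mapping $J_p$ of a smooth $p$-uniformly convex space, for which $\alpha(t)=ct^p$ (see [16]). The variational inequality for $T$ asks for $x\in C$ with
$$\langle Tx,y-x\rangle\ge0\qquad\forall\,y\in C.\tag{1.1}$$
It is a special case of the equilibrium problem of Blum and Oettli [3]. The basic existence results are due to Browder, Minty, Hartman and Stampacchia (see [3, 5, 9, 13]).

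**Theorem 1.2.** *Let $T:C\to E^*$ be monotone and hemicontinuous.*

(a) *If $C$ is weakly compact, then (1.1) has a solution.*

(b) *If $C=E$ is reflexive and $\langle Tx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, then $T$ is surjective.*

In 2019, Mahato, Noor and Sahu [12] studied the trifunction equilibrium problem. Given $F:C\times C\times C\to\mathbb R$, one seeks $x\in C$ with
$$F(y,x,x)\ge0\qquad\forall\,y\in C.\tag{1.2}$$
In 2022, Abass et al. [1] proposed a split version of (1.2), with a resolvent iteration in $p$-uniformly convex and uniformly smooth spaces. Both papers assume *generalized relaxed $\alpha$-monotonicity*, which is a lower bound for $F(y,x,y)-F(y,x,x)$. We consider the case in which this bound is a modulus:
$$F(y,x,y)-F(y,x,x)\ge\alpha(\|x-y\|).\tag{1.3}$$
For $F(y,x,z)=\langle Tz,y-x\rangle$, problem (1.2) is (1.1), and (1.3) says that $T$ is $\alpha$-monotone.

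The framework of [1] thus places one modulus on the problem and another on the space. It is natural to ask when the first makes the second unnecessary.

For gradients it always does. If the subdifferential of a continuous convex function on $E$ has any modulus of monotonicity, then $E$ has an equivalent uniformly convex norm, by Zălinescu [17] and Borwein et al. [4]. For general operators, Liu, Moursi and Vanderwerff [11] recently proved surjectivity of maximal uniformly monotone operators in Hilbert spaces. In the other direction, Gossez [8] found a coercive maximal monotone operator with non-dense range in a nonreflexive space.

Motivated by these works, we prove the following two results.

1. **The critical modulus is attained on a whole nonreflexive space** (Theorem 3.1). There is an everywhere defined hemicontinuous operator with modulus exactly $t^3$, with no logarithmic loss, whose range stays away from $0$. By Corollary 3.5, no larger order is possible in a nonreflexive space.

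2. **Regularity moves the threshold** (Theorem 3.3). For $\beta$-Hölder operators on bounded sets, the moduli which guarantee solvability in every Banach space are exactly those which are not $O(t^{\max\{3,2+2\beta\}})$. Hölder continuity gives no gain up to $\beta=1/2$, and then raises the exponent from $3$ to $4$.

Several ingredients are borrowed. Our spaces are versions of the interpolation spaces between bounded variation and the supremum norm studied by Bergh and Peetre [2] and Pisier and Xu [15]. The passage to an order-invariant model follows James [10] and Brunel and Sucheston [6]. The closest earlier use of this technique is [14], where increasing homeomorphisms of the line are used to show that nontrivial Markov type forces superreflexivity. Identity (3.14) is the familiar energy identity for rarefaction waves of Burgers' equation, and Step 2 of Theorem 3.1 uses the idea of F. Riesz's rising sun lemma.

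## 2. Preliminaries

We write $a\lesssim b$ if $a\le Kb$ with $K$ depending only on the fixed data, and $a\asymp b$ if also $b\lesssim a$. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The oscillation of a function on $I$ is denoted by $\operatorname{osc}_I$. Intervals are *non-overlapping* if their interiors are disjoint.

**Lemma 2.1** (cf. [10]). *Let $C$ be bounded and not weakly compact. There are $\theta>0$, $x_n\in C$ and $f_k\in E^*$ with $\|f_k\|\le1$, such that $f_k(x_n)=0$ for $n<k$ and $|f_k(x_n)-\theta|<1/n$ for $n\ge k$.*

*Proof.* Take $x^{**}\notin E$ in the weak\* closure of $C$, and $0<\theta<\operatorname{dist}(x^{**},E)$. Inductively choose $f_k$ in the unit ball, vanishing on $x_1,\dots,x_{k-1}$, with $x^{**}(f_k)=\theta$. Then choose $x_k\in C$ within $1/k$ of $x^{**}$ on $f_1,\dots,f_k$. ∎

Let $E_0$ be the space of compactly supported continuous functions on $\mathbb R$ which are affine between consecutive integers. Put $V(x)=\int|dx|$. Let $N_\epsilon(x)$ be the largest number of non-overlapping intervals $[a,b]$ with $|x(b)-x(a)|\ge\epsilon$. Clearly $\epsilon N_\epsilon(x)\le V(x)$. For $1<s<\infty$, define
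$$\Pi_s(x)=\int_0^\infty N_\epsilon(x)\epsilon^{s-1}d\epsilon,\qquad \rho_s(x)=\inf\sum_{k\in\mathbb Z}2^{k(s-1)}V(x_k),$$
where the infimum is over finite decompositions $x=\sum_kx_k$ in $E_0$ with $\|x_k\|_\infty\le2^k$.

**Lemma 2.2.** *For $x\in E_0$,*
$$\rho_s(x)\asymp\Pi_s(x),\qquad\|x\|_\infty^s\lesssim\Pi_s(x)\lesssim\int|x|^{s-1}|dx|\le V(x)^s.$$

*Proof.* In any admissible decomposition, the terms with $2^k\le\epsilon/8$ sum to at most $\epsilon/4$ in supremum norm. Hence $\epsilon N_\epsilon(x)\le2\sum_{2^k>\epsilon/8}V(x_k)$. Integrating against $\epsilon^{s-2}d\epsilon$ gives $\Pi_s\lesssim\rho_s$.

Conversely, define $u_k$ at the integers from left to right, starting with the value $0$. Put $u_k(i)=x(i)$ if $|x(i)-u_k(i-1)|>2^k$, and $u_k(i)=u_k(i-1)$ otherwise. Reset $u_k$ to zero to the right of the support of $x$, which at most doubles its variation. The jumps before the reset exceed $2^k$ and are increments of $x$ on non-overlapping intervals. Therefore
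$$\|x-u_k\|_\infty\le2^k,\qquad V(u_k)\le4\int_{2^{k-1}}^\infty N_\epsilon(x)\,d\epsilon .$$
We have $u_k=0$ for large $k$ and $u_k=x$ for large $-k$. The decomposition $x_{k+2}=u_k-u_{k+1}$ gives $\rho_s\lesssim\Pi_s$.

Finally, $N_\epsilon(x)\ge1$ for $\epsilon\le\|x\|_\infty$, and $\epsilon N_\epsilon(x)\le2\int_{\{|x|\ge\epsilon/4\}}|dx|$. Integration gives the remaining estimates. ∎

The function $\rho_s$ is even and convex. Hence $\|x\|_s=\inf\{t>0:\rho_s(x/t)\le1\}$ is a norm, and $\|x\|_s^s\asymp\Pi_s(x)$ because $\Pi_s$ is $s$-homogeneous. Let $E_s$ be the completion of $E_0$ in this norm. It is separable.

**Lemma 2.3.** *Let $1/s+1/s'=1$, and let $\mathcal B$ be a bilinear form on $E_0$ with $|\mathcal B(u,h)|\le\min\{\|u\|_\infty V(h),V(u)\|h\|_\infty\}$. Then $|\mathcal B(u,h)|\le4\|u\|_{s'}\|h\|_s$.*

*Proof.* Take admissible decompositions $u=\sum u_j$ and $h=\sum h_k$. If $k\le j(s'-1)$, bound $|\mathcal B(u_j,h_k)|$ by $2^kV(u_j)$. Otherwise $j<k(s-1)$, and we use $2^jV(h_k)$. Summing the geometric series gives $|\mathcal B(u,h)|\le2\rho_{s'}(u)+2\rho_s(h)$. ∎

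Put $(Sx)(t)=x(t-1)$, $\chi(t)=\min\{1,\max\{t,0\}\}$ and $Ux=Sx+S\chi-\chi$. Then $S$ is a linear isometry, and $U$ an affine isometry, of $E_s$ onto itself.

**Lemma 2.4.** *There are $c_0,c_1>0$ such that, for all $x\in E_s$,*
$$\sup_{n\in\mathbb Z}\|U^nx\|_s\le\|x\|_s+c_1,\qquad\sup_{n\ge1}\|U^nx-x\|_s\ge c_0.$$

*Proof.* We have $U^nx=S^nx+S^n\chi-\chi$ and $V(S^n\chi-\chi)\le2$. If $x\in E_0$ and $n$ is large, then $U^nx-x$ takes the value $-1$. Apply Lemma 2.2 and density. ∎

## 3. Main results

**Theorem 3.1.** *The separable Banach space $E=E_3$ is not reflexive, and there is a norm-to-weak\* continuous operator $T:E\to E^*$ such that*

(a) $\langle Tx-Ty,x-y\rangle\ge\|x-y\|^3$ *for all $x,y\in E$;*

(b) $\|Tx\|\lesssim(1+\|x\|)^2$ *for all $x\in E$;*

(c) $\inf_{x\in E}\|Tx\|>0$.

*Proof.* We first construct a monotone operator on decompositions $x=\sum x_k$, and then transfer it to $E$. The main difficulty is that oscillations of many different $x_k$ may add up at the same place. Step 2 provides the estimate which controls this.

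**Step 1. A bifunction on decompositions.** Let $Z$ be the convex set of families $z=(P_k,Q_k)_{k\in\mathbb Z}$, with finitely many nonzero terms, such that:

- $P_k$ and $Q_k$ are continuous, nondecreasing, affine between consecutive integers, zero near $-\infty$ and constant near $+\infty$;
- $x_k:=P_k-Q_k$ belongs to $E_0$, and $\|x_k\|_\infty\le2^k$.

Define, linearly in $z$,
$$m_k=dP_k+dQ_k,\qquad\pi z=\sum_kx_k,\qquad w(z)=\sum_k4^km_k(\mathbb R).$$
Then $|dx_k|\le m_k$ and $\rho_3(x)=\inf\{w(z):\pi z=x\}$. Primes indicate the same objects for a second point $z'\in Z$.

For integers $j>k$, put
$$d=j-k,\qquad A=2^{d/3},\qquad B=12d,\qquad\kappa_b=\frac{2^b}{8A}\quad(b=0,\dots,B).$$
A *label* for $(j,k)$ is a choice of $M\in\{P,Q\}$, signs $\sigma,e\in\{-1,1\}$, and $b\in\{0,\dots,B\}$. Given a label and $t\in\mathbb R$, define
$$\ell_{t,y}(z)=\sigma x_k(y)-\kappa_be\,\big(M_j(y)-M_j(t)\big),\qquad\Gamma_t(z)=\max_{y:\,e(y-t)\ge0}\ell_{t,y}(z).$$
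Each $\ell_{t,y}$ is linear, so $\Gamma_t$ is convex. Moreover,
$$-2^k\le\sigma x_k(t)\le\Gamma_t(z)\le2^k.$$
Let $y(t)$ be the maximizer nearest to $t$. It is a nondecreasing function of $t$. The function of $y$ being maximized depends on $t$ only through an additive constant, so
$$y(t')=y(t)\quad\text{whenever $t'$ lies between $t$ and $y(t)$.}\tag{3.1}$$

Now set
$$\Phi_{j,t}(z)=\sum_{l\in\mathbb Z}2^{-|j-l|}4^{j-l}x_l(t)^2+\sum_{k<j}2^{j-k}\sum_{\text{labels}}\big(\Gamma_t(z)+2^{k+1}\big)^2.$$
This function is convex on $Z$. Since there are $8(12d+1)$ labels for $(j,k)$, we have $0\le\Phi_{j,t}\le\Lambda4^j$ with an absolute constant $\Lambda$. Define
$$G(z,z')=\sum_j\left[\int\Phi_{j,t}(z')\,dm_j(t)-\int\Phi_{j,t}(z)\,dm_j'(t)\right]+\Lambda\big(w(z')-w(z)\big).$$
Then $G$ is convex in $z'$, and
$$G(z,z')=-G(z',z),\qquad G(z,z')\le\Lambda w(z').\tag{3.2}$$

Use $\ell_{t,y(t)}$ as a subgradient of $\Gamma_t$ at $z$, and let $\nabla\Phi_{j,t}(z)$ be the resulting subgradient of $\Phi_{j,t}$. Consider the integrated Bregman distance
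$$\Delta(z,z')=\sum_j\int\big[\Phi_{j,t}(z')-\Phi_{j,t}(z)-\langle\nabla\Phi_{j,t}(z),z'-z\rangle\big]dm_j(t)\ge0.$$
The difference $G(z,z')-\Delta(z,z')$ is linear in $z'-z$, and we denote it by $\langle\mathcal Tz,z'-z\rangle$. By (3.2),
$$\mathcal D(z,z'):=\langle\mathcal Tz-\mathcal Tz',z-z'\rangle=\Delta(z,z')+\Delta(z',z).\tag{3.3}$$

Call $z,z'$ *comparable* if $\frac12dM_k\le dM_k'\le2\,dM_k$ for all $k$ and $M\in\{P,Q\}$. Fix such a pair until the end of Step 3. Write $\mathcal D=\mathcal D(z,z')$, $H_k=x_k-x_k'$ and
$$W_{jk}(t)=\max_{\text{labels}}|\ell_{t,y(t)}(z-z')|,$$
where the maximizers are those of $z$. Define $W_{jk}'$ in the same way with the maximizers of $z'$. We claim that
$$\Delta(z,z')\ge\sum_{j,l}2^{-|j-l|}4^{j-l}\int H_l^2\,dm_j+\frac14\sum_{j>k}2^{j-k}\int W_{jk}^2\,dm_j.\tag{3.4}$$

The first sum comes from the quadratic terms. For the second, fix a label and put
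$$u=\Gamma_t(z')-\Gamma_t(z),\qquad v=\Gamma_t(z')-\ell_{t,y(t)}(z')\ge0.$$
Since $\kappa_b|M_j(y(t))-M_j(t)|\le2^{k+1}$, comparability gives $v\le6\cdot2^k$. The Bregman distance of $(\Gamma_t+2^{k+1})^2$ is therefore
$$u^2+2\big(\Gamma_t(z)+2^{k+1}\big)v\ge u^2+\tfrac13v^2\ge\tfrac14(u-v)^2.$$
As $u-v=\ell_{t,y(t)}(z'-z)$, this proves (3.4).

**Step 2. Simultaneous oscillation of two scales.** For $j>k$, put
$$\omega_{jk}=m_j+m_j'+8^{-d}(m_k+m_k'),\qquad\gamma=2^{-11}A^{-1}B^{-2}.$$
Let $I$ be a compact interval with $\operatorname{osc}_IH_j\ge\epsilon$, $\operatorname{osc}_IH_k\ge\epsilon$ and $\omega_{jk}(I)\le A\epsilon$. We show that
$$m_j\big(I\cap\{W_{jk}>\gamma\epsilon\}\big)+m_j'\big(I\cap\{W_{jk}'>\gamma\epsilon\}\big)\ge\epsilon/4.\tag{3.5}$$

After exchanging $z$ and $z'$ if necessary, we have $\operatorname{osc}_Ix_k\ge\epsilon/2$. Fix $M\in\{P,Q\}$ such that $Y=M_j-M_j'$ satisfies $\operatorname{osc}_IY\ge\epsilon/2$. Comparability gives $|dY|\le dM_j$. Hence the Lebesgue measure of the image under $Y$ of a Borel set is at most the $dM_j$-measure of that set. We estimate the length of $Y(I)$.

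Write $y_b(t)$ for the maximizer with label $(M,\sigma,e,b)$. Call $t\in I$ *marked* for $(\sigma,e,b)$ if
$$y_b(t)\notin I\qquad\text{or}\qquad|M_j(y_b(t))-M_j(t)|\ge\frac{\epsilon}{8B\kappa_b}.$$
Let $\Omega$ be the set of $t\in I$ such that $y_B(t)\in I\setminus\{t\}$ for some $\sigma,e$.

*Every $t\in I\setminus\Omega$ is marked for some $(\sigma,e,b)$.* Choose $y\in I$ and $\sigma,e$ with $e(y-t)\ge0$ and $\sigma(x_k(y)-x_k(t))\ge\epsilon/4$. Let $g_b=\Gamma_t(z)-\sigma x_k(t)$ for the label $(M,\sigma,e,b)$. Then
$$g_0\ge\epsilon/4-\kappa_0A\epsilon=\epsilon/8.$$
Testing the maximum for $b+1$ at $y_b(t)$ gives
$$g_b-g_{b+1}\le\kappa_b|M_j(y_b(t))-M_j(t)|.$$
If $y_B(t)\notin I$, then $t$ is marked. Otherwise $y_B(t)=t$ and $g_B=0$. One of the $B$ differences is then at least $\epsilon/(8B)$, and again $t$ is marked.

*The set $Y(\Omega)$ has measure at most $\epsilon/8$.* Fix $\sigma,e$. By (3.1), the corresponding part of $\Omega$ is a disjoint union of intervals, on each of which $y_B$ is constant and equal to an endpoint. Maximality gives
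$$\kappa_B|M_j(y_B(t))-M_j(t)|\le|x_k(y_B(t))-x_k(t)|.$$
So the $dM_j$-measure of each interval is at most $1/\kappa_B$ times its $m_k$-measure. Summing over the intervals and the four choices of signs,
$$dM_j(\Omega)\le4m_k(I)/\kappa_B\le32\cdot2^{-25d/3}\epsilon\le\epsilon/8.$$

*The marked points with $W_{jk}\le\gamma\epsilon$ have an image of measure at most $\epsilon/8$.* Fix $(\sigma,e,b)$. By (3.1), the segments joining $t$ to $y_b(t)$ are disjoint for different values of $y_b(t)$. For $t\in I$, at most one such value lies outside $I$. Since $dM_j(I)\le A\epsilon$, the marked points give at most
$$1+8AB\kappa_b\le2B2^b$$
values of $y_b(t)$. For each value $y$, the inequality
$$\big|\sigma H_k(y)-\kappa_be\,(Y(y)-Y(t))\big|\le\gamma\epsilon$$
confines $Y(t)$ to an interval of length $2\gamma\epsilon/\kappa_b=16A\gamma\epsilon2^{-b}$. There are at most $8B$ triples $(\sigma,e,b)$, so the total length is at most $256AB^2\gamma\epsilon=\epsilon/8$.

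The interval $Y(I)$ has length at least $\epsilon/2$. Thus the image of $I\cap\{W_{jk}>\gamma\epsilon\}$ has measure at least $\epsilon/4$, and (3.5) follows.

**Step 3. Summation over the scales.** We prove that
$$\|\pi z-\pi z'\|^3\lesssim\mathcal D(z,z')\qquad\text{for comparable }z,z'.\tag{3.6}$$
For $j\ge k$, let $n_{jk}(\epsilon)$ be the largest number of non-overlapping compact intervals $I$ such that
$$\operatorname{osc}_IH_j\ge\epsilon,\qquad\operatorname{osc}_IH_k\ge\epsilon,\qquad H_j^2+H_k^2\ge\epsilon^2\ \text{ on }I.\tag{3.7}$$
For $j=k$ we have $\epsilon n_{jj}(\epsilon)\le(m_j+m_j')\{2H_j^2\ge\epsilon^2\}$. For $j>k$, each interval satisfies either $\omega_{jk}(I)>A\epsilon$ or (3.5). Hence
$$\epsilon n_{jk}(\epsilon)\le A^{-1}\omega_{jk}\{H_j^2+H_k^2\ge\epsilon^2\}+4m_j\{W_{jk}>\gamma\epsilon\}+4m_j'\{W_{jk}'>\gamma\epsilon\}.$$
For each fixed $d\ge1$, (3.3) and (3.4) give
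$$\sum_{j-k=d}\int(H_j^2+H_k^2)\,d\omega_{jk}\le2\mathcal D,\qquad\sum_{j-k=d}\left[\int W_{jk}^2\,dm_j+\int(W_{jk}')^2\,dm_j'\right]\le4\cdot2^{-d}\mathcal D.$$
Integrate the bounds for $\epsilon n_{jk}(\epsilon)$ against $\epsilon\,d\epsilon$. Since $\gamma^{-2}\lesssim d^42^{2d/3}$, we obtain
$$\sum_{j-k=d}\int_0^\infty n_{jk}(\epsilon)\epsilon^2d\epsilon\lesssim(1+d)^42^{-d/3}\mathcal D\qquad(d\ge0).\tag{3.8}$$

Now let $H=\sum H_k$ have an increment of size at least $\epsilon$ on an interval $J$. Let $a_k$ be the absolute increment of $H_k$ on $J$. For each $k$, we have $|H_k|\ge a_k/2$ at one of the endpoints. Hence there are an endpoint $t_0$ and a finite set $\Sigma$ of indices with
$$\sum_{k\in\Sigma}a_k\ge\epsilon/2,\qquad|H_k(t_0)|\ge a_k/2\quad(k\in\Sigma).$$
Choose $l\in\Sigma$ with $a_l$ maximal, and put $\epsilon_d=\epsilon/(32(1+d)^2)$. Because $\sum_{i\in\mathbb Z}(1+|i|)^{-2}<4$, some $k\in\Sigma$ satisfies $a_l\ge a_k\ge4\epsilon_d$, where $d=|k-l|$.

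Move from $t_0$ into $J$, and stop as soon as each of $H_k,H_l$ has at some time differed by $\epsilon_d$ from its value at $t_0$. The function which does so last has absolute value at least $\epsilon_d$ throughout. The interval traversed thus satisfies (3.7) for these two indices, with $\epsilon_d$ in place of $\epsilon$. It follows that
$$N_\epsilon(H)\le\sum_{j\ge k}n_{jk}(\epsilon_{j-k}).$$
By (3.8),
$$\Pi_3(H)\lesssim\sum_{d\ge0}(1+d)^{10}2^{-d/3}\mathcal D\lesssim\mathcal D,$$
which is (3.6).

**Step 4. Transfer to finite-dimensional subspaces.** Let $e_1,e_2,\dots$ be an algebraic basis of $E_0$ with $\sum\|e_i\|\le1$, and let $X_n=\operatorname{span}\{e_1,\dots,e_n\}$.

For each integer $1\le R\le2n+1$, choose finitely many points of $X_n$, of norm at most $2R$, whose convex hull contains the ball of radius $R$ in $X_n$. Lift these points through $\pi$ to points of $Z$ with $w\lesssim R^3$. Let $\mathcal P$ be the convex hull of all the lifts. Every $y\in X_n$ with $\|y\|\le R$ then equals $\pi v$ for some $v\in\mathcal P$ with $w(v)\lesssim R^3$. The constants do not depend on $n$.

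Let $x\in X_n$ with $\|x\|\le n$. On the polytope $\mathcal P_x=\{z\in\mathcal P:\pi z=x\}$, the bifunction $G$ is continuous, concave-convex and zero on the diagonal. The minimax theorem gives $z\in\mathcal P_x$ with $G(z,v)\ge0$ for all $v\in\mathcal P_x$. The convex function
$$y\mapsto\min\{G(z,v):v\in\mathcal P,\ \pi v=y\}$$
is finite near $x$ and vanishes at $x$. Let $T_nx\in X_n^*$ be a subgradient there, so that
$$\langle T_nx,\pi v-x\rangle\le G(z,v)\qquad\forall\,v\in\mathcal P.\tag{3.9}$$
Using (3.2) with $R=2\lceil\|x\|\rceil+1$, we get $\|T_nx\|\lesssim(1+\|x\|)^2$.

Let $x',z'$ be a second such pair. The points $u=\frac23z+\frac13z'$ and $u'=\frac13z+\frac23z'$ are comparable. By (3.9),
$$\tfrac13\langle T_nx,x'-x\rangle\le G(z,u)=-G(u,z)\le\langle\mathcal Tu,u-z\rangle=\langle\mathcal Tu,u'-u\rangle.$$
Adding the symmetric inequality and using (3.3) and (3.6), we obtain
$$\langle T_nx-T_nx',x-x'\rangle\ge3\mathcal D(u,u')\ge c\|x-x'\|^3\tag{3.10}$$
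with an absolute constant $c>0$.

**Step 5. Passage to $E$.** Let $\operatorname{LIM}$ be a Banach limit. For $x,h\in E_0$, set
$$\langle T_\infty x,h\rangle=\lim_{n\to\mathcal U}\langle T_nx,h\rangle,\qquad\langle T_0x,h\rangle=\operatorname{LIM}_n\langle T_\infty U^nx,S^nh\rangle.$$
By Lemma 2.4, $T_0:E_0\to E^*$ satisfies (b) and the lower bound $c\|x-x'\|^3$ in (3.10). It also satisfies $\langle T_0Ux,Sh\rangle=\langle T_0x,h\rangle$.

Let $\eta\in(0,1]$, to be chosen in Step 6. For $x\in E_0$, average $T_0(x+\eta\sum_{i\le n}t_ie_i)$ over $t\in\{2^{-n},2\cdot2^{-n},\dots,1\}^n$. Let $Tx$ be the weak\* limit of these averages along $\mathcal U$. Both bounds persist, uniformly in $\eta$.

For $h=\pm\eta e_i$ and dyadic $t\in(0,1]$, translation by $th$ replaces a proportion $t$ of the terms in each average with $n$ large. Hence $\|T(x+th)-Tx\|\lesssim t(1+\|x\|)^2$.

Suppose that $x_\nu,x_\nu'\in E_0$ both converge to $x\in E$, and that $Tx_\nu\to\xi$ and $Tx_\nu'\to\xi'$ weak\*. Monotonicity at the points $x_\nu+th$ and $x_\nu'$ gives, in the limit,
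$$-\langle\xi-\xi',h\rangle\lesssim t(1+\|x\|)^2.$$
Letting $t\to0$ for every such $h$, we get $\xi=\xi'$. Bounded subsets of $E^*$ are weak\* metrizable and relatively compact, so $T$ has a weak\* limit at every point of $E$. These limits define a norm-to-weak\* continuous extension with the same two bounds.

**Step 6. The range avoids a neighbourhood of zero.** We have $\|Tx\|\ge c\|x\|^2-\|T0\|$. Thus there is $R$, independent of $\eta$, such that $\|Tx\|\ge1$ when $\|x\|\ge R$.

Let $\|x\|\le R$. By Lemma 2.4, choose $n$ with $\|U^nx-x\|\ge c_0/2$. Put $h=2x-U^nx-U^{-n}x$, so that $\|h\|\le4R+2c_1$. Suppose $\eta\le c_0/16$. For $y\in E_0$ with $\|y-x\|\le2\eta$, the invariance of $T_0$ gives
$$\langle T_0y,2y-U^ny-U^{-n}y\rangle=\langle T_0y-T_0U^ny,y-U^ny\rangle\ge c(c_0/4)^3=:2\delta.$$
Therefore $\langle T_0y,h\rangle\ge2\delta-8\eta\|T_0y\|$. This is at least $\delta$ if $\eta$ is small enough, independently of $x$.

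The functional $Tx$ lies in the weak\* closed convex hull of these $T_0y$. Hence $\|Tx\|\ge\delta/(4R+2c_1)$, which proves (c). Dividing $T$ by $c$ gives (a). By Theorem 1.2(b), $E$ is not reflexive. ∎

We next bound the modulus from above when weak compactness fails.

**Proposition 3.2.** *Let $C$ be bounded and not weakly compact, and let $T:C\to E^*$ be $\alpha$-monotone. Then $\alpha(t)=O(t^3)$. If $T$ is also $\beta$-Hölder, where $0<\beta\le1$, then $\alpha(t)=O(t^{2+2\beta})$.*

*Proof.* Replacing $\alpha(t)$ by its left limit for $t>0$, we may assume that $\alpha$ is lower semicontinuous.

We may also assume that $T$ is bounded. This is automatic in the Hölder case. In general, Baire's theorem shows that the closure of some set $\{x\in C:\|Tx\|\le n\}$ contains a homothetic copy $C'$ of $C$. At each point of $C'$, take a weak\* cluster value of $T$ along a sequence from that set converging to the point. This defines a bounded $\alpha$-monotone operator on $C'$.

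**Step 1. An order-invariant model.** Take $x_n,f_k,\theta$ from Lemma 2.1. For a signed measure $\nu$ supported in $\{t_1<\dots<t_N\}\subset\mathbb R$, put $\nu[\mathbf n]=\sum_i\nu(\{t_i\})x_{n_i}$. Write $\operatorname{Lim}=\lim_{n_1\to\mathcal U}\cdots\lim_{n_N\to\mathcal U}$. For a probability measure $\mu$ on the same set, define
$$|||\nu|||=\operatorname{Lim}\|\nu[\mathbf n]\|,\qquad\tau(\mu,\nu)=\operatorname{Lim}\langle T\mu[\mathbf n],\nu[\mathbf n]\rangle.$$
These quantities do not change if the finite set is enlarged. They are also invariant under push-forward by any increasing bijection $g$ of $\mathbb R$.

The map $\tau(\mu,\cdot)$ is linear. Both $|||\nu|||$ and $|\tau(\mu,\nu)|$ are bounded by a constant times the total variation of $\nu$. Applying $f_{n_i}$ shows that $|||\nu|||\ge\theta|\nu([t,\infty))|$ for every $t$. Monotonicity and invariance give
$$\alpha\big(|||g\mu-\mu|||\big)\le\tau(\mu,2\mu-g\mu-g^{-1}\mu).\tag{3.11}$$
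In the Hölder case, comparing the operator at $\mu$ and $g^{-1}\mu$ also gives
$$|\tau(\mu,g\nu-\nu)|\lesssim|||g\mu-\mu|||^\beta\,|||\nu|||.\tag{3.12}$$

**Step 2. A concave sequence.** For $K\ge1$ and $i\in\mathbb Z$, define the probability measure
$$\lambda_i=\frac1K\sum_{l=0}^{K-1}2^{-l}\sum_{r=0}^{2^l-1}\delta_{i+(2r+1)2^{-l-1}}.$$
For an interval $J$ with integer endpoints, let $\lambda_J$ be the average of the $\lambda_i$ with $[i,i+1]\subset J$. Write $\simeq$ for equality up to an error whose total variation tends to $0$ as $K\to\infty$. If $g$ maps $J$ affinely onto another such interval $J'$ with slope $\frac12$, $1$ or $2$, then $g\lambda_J\simeq\lambda_{J'}$. Indeed, doubling merely shifts the index $l$.

Fix an integer $h\ge2$, and put $n=5h$ and $\mu=\lambda_{[0,n]}$. Let $J_1,J_2,J_3\subset[0,n]$ be consecutive intervals with integer endpoints and common length $r$. The associated *move* $g$ maps $J_1$ affinely onto $J_1\cup J_2$, maps $J_2\cup J_3$ affinely onto $J_3$, and fixes all other points. Then
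$$g\mu-\mu\simeq\frac rn\big(\lambda_{J_3}-\lambda_{J_1\cup J_2}\big),\qquad2\mu-g\mu-g^{-1}\mu\simeq\frac r{2n}\big(2\lambda_{J_2}-\lambda_{J_1}-\lambda_{J_3}\big).\tag{3.13}$$

Set $\varphi_i=\lim_{K\to\mathcal U}\tau(\mu,\lambda_i)$ and $\psi_i=2\varphi_{i+1}-\varphi_i-\varphi_{i+2}$. With $r=1$, (3.11) and (3.13) give
$$\alpha(\theta/n)\le\frac{\psi_i}{2n}\qquad(0\le i\le n-3).$$
Thus $\varphi_0,\dots,\varphi_{n-1}$ is a concave sequence, bounded independently of $n$. Consequently $|\varphi_{i+1}-\varphi_i|\lesssim1/n$ for $h\le i\le4h$. Telescoping yields
$$\sum_{h\le i<4h}\psi_i\lesssim1/n.$$
Hence $\alpha(\theta/n)\lesssim n^{-3}$. Since $\alpha$ is nondecreasing, $\alpha(t)=O(t^3)$.

**Step 3. The Hölder case.** Apply (3.11) and (3.13) to the intervals $[h,2h]$, $[2h,3h]$ and $[3h,4h]$. This shows that $\varphi_i$ oscillates by at least $5\alpha(\theta/5)$ on $h\le i<4h$. Splitting the corresponding sum of consecutive differences modulo $4$, we find a set $\Sigma\subset[h,4h)$ of integers, all congruent modulo $4$, such that
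$$\Big|\sum_{i\in\Sigma}(\varphi_{i+1}-\varphi_i)\Big|\ge\alpha(\theta/5).$$
Let $g$ be the composition of the moves on the disjoint intervals $[i,i+3]$, $i\in\Sigma$. Put $a_n=\lim_{K\to\mathcal U}|||g\mu-\mu|||$. By (3.11),
$$\alpha(a_n)\le\frac1{2n}\sum_{i\in\Sigma}\psi_i\lesssim n^{-2}.$$

Now let $\nu=\sum_{i\in\Sigma}(\lambda_i-\lambda_{i-1})$. There is an increasing bijection which, for all $i\in\Sigma$, maps $[i-1,i]$ affinely onto $[i,i+2]$ and $[i,i+1]$ affinely onto $[i+2,i+3]$. By (3.13) and invariance, $\lim_{K\to\mathcal U}|||\nu|||=na_n$. Moreover,
$$g\nu-\nu\simeq\tfrac12\sum_{i\in\Sigma}(\lambda_{i+1}-\lambda_i).$$
Hence (3.12) gives $1\lesssim na_n^{1+\beta}$. Therefore $\alpha(cn^{-1/(1+\beta)})\lesssim n^{-2}$ for some $c>0$ and all $n=5h$. This proves $\alpha(t)=O(t^{2+2\beta})$. ∎

**Theorem 3.3.** *Let $\alpha$ be a modulus, $0<\beta\le1$, and $p=\max\{3,2+2\beta\}$. The following statements are equivalent.*

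(i) $\limsup_{t\to0^+}\alpha(t)/t^p=\infty$.

(ii) *In every Banach space, every nonempty bounded closed convex set $C$ which carries an $\alpha$-monotone $\beta$-Hölder operator $T:C\to E^*$ is weakly compact.*

(iii) *For every such $C$ and $T$, problem (1.1) has a solution.*

*Proof.* Proposition 3.2 gives (i)⇒(ii), and Theorem 1.2(a) gives (ii)⇒(iii).

Suppose that (i) fails. Then $\alpha(t)\lesssim t^p$ on bounded intervals. It suffices to construct an unsolvable $\beta$-Hölder problem with modulus $ct^p$ and multiply its operator by a constant. On a bounded set, a $\frac12$-Hölder operator is $\beta$-Hölder for every $\beta\le\frac12$. We may therefore assume $\beta\ge\frac12$. Put $s=1+1/\beta\in[2,3]$, so that $s'=1+\beta$ and $p=2s'$.

For $x\in E_0$, write $\bar x=x+\chi$. The set $C_0=\{x\in E_0:\bar x\text{ is nondecreasing}\}$ is convex and satisfies $UC_0=C_0$. It is bounded in $E_s$, because $V\le2$ on it. Define
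$$\langle Tx,h\rangle=-\int\bar x^2\,dh\qquad(x\in C_0,\ h\in E_0).$$
Integration by parts gives $|\langle Tx,h\rangle|\le\|h\|_\infty$, so $Tx\in E_s^*$. For $x,y\in C_0$ and $H=x-y$,
$$\langle Tx-Ty,H\rangle=-\int(\bar x+\bar y)H\,dH=\frac12\int H^2\,d(\bar x+\bar y).\tag{3.14}$$
The measure $d(\bar x+\bar y)$ has mass $2$ and dominates $|dH|$. By Lemma 2.2 and Hölder's inequality,
$$\|H\|_s^s\lesssim\int|H|^{s-1}d(\bar x+\bar y)\lesssim\langle Tx-Ty,H\rangle^{(s-1)/2}.$$
Thus $T$ has modulus $ct^p$.

The form $\mathcal B(u,h)=\frac13\int(\bar x+\bar y)u\,dh$ satisfies the hypothesis of Lemma 2.3, since $V((\bar x+\bar y)u)\le3V(u)$. Hence $\|Tx-Ty\|\lesssim\|H\|_{s'}$. Since $N_\epsilon(H)\le2/\epsilon$ and $s'\le s$, splitting the integral at $a>0$ gives
$$\Pi_{s'}(H)\lesssim a^{s'-1}+a^{s'-s}\|H\|_s^s.$$
The choice $a=\|H\|_s^{s'}$ yields $\|H\|_{s'}\lesssim\|H\|_s^\beta$. So $T$ is $\beta$-Hölder. It extends to the closure $C$ of $C_0$ with the same estimates.

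Finally, $\langle TUx,Sh\rangle=\langle Tx,h\rangle$. If $x$ solved (1.1), then so would $Ux$. Strict monotonicity would give $Ux=x$, contrary to Lemma 2.4. ∎

**Remark 3.4.**

1. The examples in Theorem 3.3 are defined on sets with empty interior, whose elements have uniformly bounded variation. A ball of $E_3$ contains oscillations at all scales, which is why Theorem 3.1 needs Steps 2 and 3.

2. By Proposition 3.2, an operator as in Theorem 3.1 cannot be $\beta$-Hölder on any ball when $\beta>1/2$. We do not know whether it can be chosen $\frac12$-Hölder on balls.

We now give two consequences of these results.

**Corollary 3.5.** *Let $\alpha$ be a modulus. The closed unit ball of some nonreflexive Banach space carries an $\alpha$-monotone operator if and only if $\alpha(t)=O(t^3)$. For every other modulus, a Banach space $E$ whose unit ball carries such an operator is superreflexive, and every hemicontinuous $\alpha$-monotone operator $T:E\to E^*$ is bijective.*

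*Proof.* If $\alpha(t)=O(t^3)$, take a multiple of the operator in Theorem 3.1.

Otherwise, the reductions in Proposition 3.2 give a bounded operator on a ball of $E$, with a lower semicontinuous modulus that is not $O(t^3)$. Applied to chosen representatives, it defines an operator with the same modulus on the corresponding ball of any ultrapower of $E$. By Proposition 3.2, all these ultrapowers are reflexive, so $E$ is superreflexive.

For $T:E\to E^*$ and $\|x\|\ge1$, dividing $[0,x]$ into $n=\lfloor\|x\|\rfloor$ equal parts gives $\langle Tx-T0,x\rangle\ge n^2\alpha(1)$. Theorem 1.2(b) now gives surjectivity, and strict monotonicity gives injectivity. ∎

For trifunctions, (1.3) alone says nothing about the space, since $F(y,x,z)=\|y-x\|\,\|z-x\|$ always satisfies it with $\alpha(t)=t^2$. We therefore assume skew-symmetry, which holds for (1.1).

**Corollary 3.6.** *Let $\alpha$ be a modulus. Consider nonempty bounded closed convex sets $C$ in arbitrary Banach spaces, and trifunctions $F$ satisfying (1.3) and the following conditions:*

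(i) $F(y,x,z)=-F(x,y,z)$;

(ii) *each $F(\cdot,x,z)$ is convex and Lipschitz;*

(iii) *each $F(y,x,\cdot)$ is continuous on segments.*

*If $\alpha(t)$ is not $O(t^3)$, then (1.2) always has exactly one solution. If $\alpha(t)=O(t^3)$, then (1.2) can have no solution, even when $C$ is a ball and $F$ is jointly continuous.*

*Proof.* Suppose that $\alpha(t)$ is not $O(t^3)$, and put $f(x,y)=F(y,x,x)$. By (i) and (1.3),
$$f(x,y)+f(y,x)\le-\alpha(\|x-y\|),$$
which gives uniqueness. By (ii), $f(x,\cdot)$ extends to a convex Lipschitz function on $E$, so it has a subgradient $Tx$ at $x$. The operator $T$ is $\alpha$-monotone. By Proposition 3.2, $C$ is weakly compact.

The sets $C_y=\{x\in C:f(y,x)\le0\}$ are weakly closed. If $x$ is a convex combination of $y_1,\dots,y_n$, then $f(x,y_i)\ge0$ for some $i$, and hence $x\in C_{y_i}$. By Fan's lemma [7], compact sets with this covering property have a common point $x$. For $y_t=x+t(y-x)$,
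$$0\le-f(y_t,x)=F(y_t,x,y_t)\le tF(y,x,y_t).$$
Dividing by $t$ and letting $t\to0$ gives (1.2).

If $\alpha(t)=O(t^3)$, take $T$ from Theorem 3.1. Let $C$ be a ball centred at $0$, so large that $\langle Tx,x\rangle>0$ on its boundary. A suitable multiple of $F(y,x,z)=\langle Tz,y-x\rangle$ is jointly continuous and satisfies all the hypotheses. No boundary point solves (1.2), as the choice $y=0$ shows. No interior point does either, by Theorem 3.1(c). ∎

## 4. Numerical Example

**Example 4.1.** Consider the operator in (3.14). Let $\bar x(t)=t/(2n)$ on $[0,2n]$, with $\bar x=0$ to the left and $\bar x=1$ to the right. Obtain $\bar y$ by raising the values of $\bar x$ by $1/(2n)$ at $l$ of the odd integers in $(0,2n)$, where $1\le l\le n$.

Then $H=y-x$ consists of $l$ triangular teeth, and $N_\epsilon(H)=2l\lfloor1/(2n\epsilon)\rfloor$. With $\zeta$ denoting the Riemann zeta function,
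$$D:=\langle Ty-Tx,y-x\rangle=\frac l{12n^3},\qquad\Pi_s(H)=\frac{2l\,\zeta(s)}{s(2n)^s}.$$
These exact formulas give the following rounded values.

| Case | $n$ | $l$ | $D$ | $D/\Pi_3(H)$ | $D/\Pi_2(H)^2$ |
|---|---|---|---|---|---|
| 1 | 10 | 1 | $8.333\times10^{-5}$ | 0.832 | 4.928 |
| 2 | 10 | 10 | $8.333\times10^{-4}$ | 0.832 | 0.493 |
| 3 | 100 | 100 | $8.333\times10^{-6}$ | 0.832 | 0.493 |

In $E_3$, where the operator is $\frac12$-Hölder, we have $D\asymp\|H\|_3^3$ for all $n$ and $l$. In $E_2$, where it is Lipschitz, we have $D\asymp\|H\|_2^4$ when $l=n$. A single tooth and a full row of teeth correspond to the moves in Steps 2 and 3 of Proposition 3.2, respectively.
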